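# Optimal Growth with Random Discoveries of an Exhaustible Resource: An Exact Criterion for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the growth model of Aseev, Besov and Kaniovski, which has a constant population, discounted logarithmic utility and an exhaustible resource that is essential in both production and research. We let inventions arrive at random and let each of them open a new deposit. For weak scale effects and data that change slowly from one invention to the next, we prove that an optimal policy exists. It leads to certain collapse from every initial state if and only if an explicit series diverges. When the series converges, its tail gives the exact order of the probability of collapse for a sufficiently advanced economy with moderate reserves. For an open set of parameters and any discount rate, the total stock is finite and yet the optimal output of such an economy tends to infinity with probability close to one. The same stock, if accessible from the start, leads to certain collapse.

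*JEL classification:* C61; O31; O41; Q32

*Keywords:* optimal growth, exhaustible resources, random discoveries, Hotelling's rule, stochastic control

## 1 Introduction

An economy that discounts the future and cannot produce without an exhaustible resource typically chooses to let its consumption fall to zero [4]. Exogenous technical progress reverses this if it is fast enough relative to the discount rate [15]. Endogenous progress is a weaker remedy, because research consumes the resource too. Aseev, Besov and Kaniovski [2] solved a two-sector model with this feature and a constant population. They found that research is abandoned after a finite time and that output then decays. Studies of balanced growth point the same way: when the resource enters the engine of growth, stable growth calls for a growing population [9, 10].

The paper [2] closes by suggesting that growth requires a passage to a new technology with a resource of its own. Besov [3] added one such passage, at a random date (see also [11]). One passage settles the matter only if the new resource is unlimited. If every new resource is exhaustible, infinitely many passages are needed. Each must be financed out of what the earlier ones have left, and each may fail. Will an optimizing economy complete the whole sequence?

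We answer this question for the production function and preferences of [2]. We assume weak scale effects, and that the data change by a factor $1+O(1/n)$ at the $n$th invention. Let $1-\eta$ be the resource elasticity of research, and let $T_n$ be the time scale of the $n$th invention when it is financed by one deposit. Collapse is certain from every initial state exactly when
$$\sum_n \frac{T_n^{(2-\eta)/(1-\eta)}}{\ln(2+1/T_n)}=\infty .$$
The discount rate does not enter this criterion. In the convergent case we find the rate of growth on the surviving paths and, for advanced initial states with moderate reserves, the order of the probability of collapse.

Finiteness of the total stock is thus neither necessary nor sufficient for certain collapse. Suppose that knowledge follows the equation of [2] in the mean and advances in small enough steps. Whenever sustained growth on a finite stock is feasible at all, a suitable sequence of deposits makes it optimal, with high probability, for a sufficiently advanced economy. This requires no population growth, exogenous progress or backstop technology.

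Random discoveries have a long history in the theory of exploration [1, 6], including a version in which exploration is paid for out of reserves [8]. That the expected shadow price rises at the discount rate is known from this literature. Ekeland, Schlenker, Tankov and Wright [7] prove it for a finite unexplored area, and show that the price rises more slowly conditional on that area not being exhausted. We use the same principle to measure the risk of collapse along an infinite sequence of discoveries. The idea that innovation turns deposits into reserves appears in the growth model of Schwerhoff and Stuermer [13], where extraction grows exponentially. We know of no earlier criterion of the above kind.

Section 2 sets out the model, and Section 3 introduces its natural scales. Section 4 reduces it to a sequence of deterministic problems. Section 5 proves existence and derives optimality conditions. The main results, Theorems 3 and 4, are proved in Section 6 and interpreted in Section 7.

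## 2 The model

The economy passes through technological levels $n=1,2,\dots$ with knowledge stocks $A_n>0$. Let $n(t)$ be the level at time $t$. Labor is normalized to one, and a share $\ell(t)$ of it does research. Output is
$$Y(t)=A_{n(t)}^{\kappa}\,[1-\ell(t)]^{\alpha}R_1(t)^{1-\alpha},\qquad \alpha\in(0,1),\ \kappa>0. \tag{1}$$
The next invention arrives with intensity
$$h(t)=\lambda_{n(t)}\,\ell(t)^{\eta}R_2(t)^{1-\eta},\qquad \eta\in(0,1),\ \lambda_n>0. \tag{2}$$
Here $R_1$ and $R_2$ are the resource flows used in production and research.

The invention that ends level $n$ adds a deposit $s_n>0$ to the reserves. Fix $\Sigma_1>0$ and let $\Sigma_n=\Sigma_1+s_1+\dots+s_{n-1}$ be the amount made accessible up to level $n$. The total stock $\Sigma_\infty$ may be finite or infinite. A *state* is a pair $(n,S)$ with reserves $S\in(0,\Sigma_n]$.

A *stage control* from $(n,S)$ is a measurable map
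$$w=(\ell,R_1,R_2):[0,\infty)\to[0,1)\times(0,\infty)\times[0,\infty),\qquad \int_0^\infty (R_1+R_2)\,dt\le S. \tag{3}$$
It is followed until the next invention, and the reserves meanwhile equal $S(t)=S-\int_0^t(R_1+R_2)>0$. Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one. The stage ends when $\int_0^t h$ reaches $\xi_n$, so it lasts beyond $t$ with probability $F(t)=\exp(-\int_0^t h)$. If it ends at $t$, the next stage starts from $(n+1,S(t)+s_n)$.

A *policy* selects each stage control as a measurable function of the durations of the earlier stages. Problem (P) is
$$J=\mathbb E\int_0^\infty e^{-\rho t}\ln Y(t)\,dt\to\max,\qquad \rho>0. \tag{4}$$
Its value is denoted by $V(n,S)$, the initial state by $(n_0,S_0)$, and the time of arrival at level $n$ by $\tau_n$.

We make two assumptions throughout.

**(H1)** There is a $K$ such that $|\ln(z_{n+1}/z_n)|\le K/n$ for each of the sequences $z=A,\lambda,s$.

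**(H2)** $\lambda_n\Sigma_n^{1-\eta}=o(n)$ as $n\to\infty$.

The leading example is
$$A_n=n^b,\qquad \lambda_n=\frac{L^\eta A_n^\theta}{A_{n+1}-A_n},\qquad b,L>0,\ \theta<1. \tag{5}$$
Knowledge then grows at the expected rate $A^\theta(L\ell)^\eta R_2^{1-\eta}$, which is the knowledge equation of [2]. The parameter $b$ measures the coarseness of the steps. For a finite total stock, (H2) amounts to $\theta<1$, that is, to weak scale effects.

*Collapse* is the event that some stage never ends. Theorem 2 will show that optimal output then decays exponentially. We say that *growth is sustained* along a path if the geometric mean of output,
$$\widehat Y(t)=\exp\Big(\frac1t\int_0^t\ln Y(t')\,dt'\Big),$$
tends to infinity.

For comparison, Sections 4 and 5 also cover the case of *immediate access*, in which $s_n\equiv0$ and (H1) is imposed on $A$ and $\lambda$ only.

## 3 Preliminary discussion

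Put $\beta=1-\eta$, $p=1/\beta$ and $a=1-\alpha$. The letters $c,C$ denote positive constants that depend on the data but not on the state, time or policy. We write $x\asymp y$ if $cy\le x\le Cy$. Define
$$\bar R_n=(\lambda_ns_n)^{1/\eta},\qquad T_n=\frac{s_n}{\bar R_n}=\frac1{\lambda_n\bar R_n^{\beta}},\qquad \bar Y_n=A_n^\kappa\bar R_n^{\,a}. \tag{6}$$
With all labor in research, the flow $R_2=\bar R_n$ yields an invention in mean time $T_n$ and on average uses up one deposit in doing so. By Young's inequality,
$$hs_n\le \bar R_n^\eta R_2^\beta\le\eta\bar R_n+\beta R_2. \tag{7}$$
Thus $\bar R_n$ is the order of the largest net flow that discoveries can supply, and $\bar Y_n$ is the corresponding output.

By (H1) we have $ns_n\le C\Sigma_n$, and
$$|\ln(z_j/z_n)|\le C\ln(j/n)\quad\text{for } j\ge n \text{ and } z=A,\lambda,s,\Sigma,\bar R,T,\bar Y. \tag{8}$$
In particular, each of these sequences varies by a bounded factor on $[n,2n]$. By (H2),
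$$nT_n=\Big(\frac{n}{\lambda_n\Sigma_n^\beta}\Big)^{1/\eta}\Big(\frac{\Sigma_n}{ns_n}\Big)^{\beta/\eta}\to\infty. \tag{9}$$

The technology does not force collapse on the economy, as the following example shows.

**Example (the cautious control).** Put $\delta=e^{-K}/4$, so that $s_n\ge4\delta s_{n+1}$ and $s_{n+1}\ge 4\delta s_n$. Fix $q\in(1,p)$ and take
$$\ell=\tfrac12,\qquad R_1(t)=R_2(t)=\tfrac12\delta(q-1)\bar R_n(1+t/T_n)^{-q}.$$
This control uses at most $\delta s_n$ of the resource. It has
$$F(t)=\exp\{-c[(1+t/T_n)^{1-q\beta}-1]\},$$
so the stage ends at an almost surely finite time $\tau$. Moreover,
$$\mathbb E\tau\le CT_n,\qquad \mathbb E\int_0^\tau e^{-\rho t}\ln\frac{\bar Y_n}{Y(t)}\,dt\le C\,\mathbb E\int_0^\tau e^{-\rho t}dt. \tag{10}$$
Indeed, $\ln(\bar Y_n/Y)$ is a constant plus $aq\ln(1+t/T_n)$. Since this is increasing, its mean with weight $e^{-\rho t}F$ is at most its mean with weight $F$, and the latter does not depend on $n$. If $S_0\ge\delta s_{n_0}$, the cautious control can be used at every level, and collapse then has probability zero.

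An optimizing economy is less cautious. The following heuristic explains the criterion and is not used in the proofs. The shadow price of the resource is normally of order $1/\bar R_n$, which changes slowly. Hotelling's rule nevertheless requires it to rise at the rate $\rho$ in the mean, and this rise must come from rare shortages. A shortage becomes hard to reverse when the price has risen by a factor of about $T_n^{-p}\ln(1/T_n)$. Such shortages should therefore occur at a rate of order $T_n^{p}/\ln(1/T_n)$, and level $n$ lasts for a time of order $T_n$.

The main difficulty is to show that a single small deposit restores the normal price, however high the price was before. Deposits destroy the homogeneity used in [2], and we have neither concavity nor smoothness of $V$ at our disposal. We rely instead on comparisons between policies run at different speeds.

## 4 Reduction to a sequence of deterministic problems

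Put $U(n,S)=\kappa\ln A_n+a\ln(S+\bar R_n)$. Call a state *regular* if $S\ge\delta\min\{s_n,\bar R_n\}$. Every state that immediately follows an invention is regular. Under immediate access, $\bar R_n=0$ and all states are regular.

**Lemma 1.** *For every policy from any state $(n,S)$,*
$$\mathbb E\ln\frac{n(t)}n\le C(1+t),\qquad \mathbb E\int_0^\infty(1+t)e^{-\rho t}\,[\ln Y(t)-U(n,S)]^+dt\le C. \tag{11}$$
*In particular, $\tau_M\to\infty$ almost surely, $J$ is well defined in $[-\infty,\infty)$, and $\rho V\le U+C$.*

*Proof.* We stop the process at $\tau_M$ and obtain bounds independent of $M$. Let $X(t)=\ln(n(t)/n)$, and let $Q(t)$ be cumulative extraction. Since $\Sigma_{n(t)}\ge\max\{Q(t),\Sigma_n\}$, (8) gives
$$\int_0^t\frac{R_2}{\Sigma_{n(\cdot)}}\le\int_0^{Q(t)}\frac{dz}{\max\{z,\Sigma_n\}}\le1+CX(t).$$
By (H2) and Hölder's inequality,
$$\mathbb EX(t)\le\mathbb E\int_0^t\frac{h}{n(\cdot)}\le C\,\mathbb E\int_0^t\Big(\frac{R_2}{\Sigma_{n(\cdot)}}\Big)^{\beta}\le Ct^\eta(1+\mathbb EX(t))^\beta. \tag{12}$$
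This proves the first bound.

Next let $v_j=(S+\bar R_n)(j/n)^{K'}$, with $K'$ so large that $\bar R_j\le v_j$ for $j\ge n$. The ratio $S(t)/v_{n(t)}$ starts at or below one and increases by at most $s_j/v_j$ when level $j$ ends. Hence, by (7),
$$\mathbb E\int_0^t\frac{R_1+R_2}{v_{n(\cdot)}}\le1+\eta t+\beta\,\mathbb E\int_0^t\frac{R_2}{v_{n(\cdot)}},$$
and so $\mathbb E\int_0^tR_1/v_{n(\cdot)}\le1+t$. The second bound follows because $[\ln Y-U(n,S)]^+\le CX+R_1/v_{n(\cdot)}$. □

**Lemma 2.** *$V$ is finite and nondecreasing in $S$. At regular states, $\rho V\ge U-C$.*

*Proof.* Monotonicity is clear. Doing no research and taking $R_1=\rho Se^{-\rho t}$ gives $\rho V\ge\kappa\ln A_n+a\ln S-C$. This suffices if $S\ge\delta\bar R_n$. If $\delta s_n\le S<\delta\bar R_n$, use the cautious control at every level. By (8), (10) and (11), it gives $\rho J\ge\ln\bar Y_n-C$. □

**Lemma 3.** *If $(n,S)$ is regular and $S/2\le S'\le S$, then*
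$$V(n,S)-V(n,S')\le C\,\frac{S-S'}{S},\qquad V(n,S)-V(n+1,S)\le\frac Cn. \tag{13}$$

*Proof.* Take a policy from $(n,S)$ with $J\ge V(n,S)-1$, and put $f=\ln Y-U(n,S)$. By Lemmas 1 and 2,
$$\mathbb E\int_0^\infty e^{-\rho t}(tf^++f^-)\,dt\le C.$$
For $k\in(0,1]$, replace each stage control by $(\ell(kt),k^pR_1(kt),k^pR_2(kt))$. The intensity becomes $kh(kt)$. With the same variables $\xi_j$, each stage lasts $1/k$ times as long and uses $k^{p-1}$ times as much of the resource. The new welfare is
$$\widetilde J=\frac{U(n,S)+ap\ln k}{\rho}+\mathbb E\int_0^\infty k^{-1}e^{-\rho t/k}f(t)\,dt .$$
Since
$$-\rho t(k^{-1}-1)e^{-\rho t}\le k^{-1}e^{-\rho t/k}-e^{-\rho t}\le(k^{-1}-1)e^{-\rho t},$$
we get $\widetilde J\ge J-C(k^{-1}-1)$. For $k^{p-1}=S'/S$ the new policy is admissible from $(n,S')$. Letting $J\uparrow V(n,S)$ proves the first inequality.

For the second, use the slowed control of level $j$ at level $j+1$, multiplying $R_2$ in addition by $(\lambda_j/\lambda_{j+1})^p\le e^{pK/n}$. The intensity is again $kh(kt)$. Choose $k^{p-1}=e^{-(p+1)K/n}$. Resource use is then multiplied by at most $e^{-K/n}\le s_{j+1}/s_j$, so the policy is admissible from $(n+1,S)$. The shift of levels lowers $\ln Y$ by at most $\kappa K/n$, and $k^{-1}-1\le C/n$. □

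Fix $n$ and write $W(S)=V(n+1,S+s_n)$. This function is nondecreasing and bounded above, and by (13) it is locally Lipschitz on $(0,\Sigma_n]$. Let $u(w)=\kappa\ln A_n+\alpha\ln(1-\ell)+a\ln R_1$. The *stage problem* from $(n,S)$ is
$$I(w)=\int_0^\infty e^{-\rho t}F(t)\,[u(w(t))+h(t)W(S(t))]\,dt\to\max\quad\text{subject to (3)}. \tag{14}$$
Reductions of this type are standard for piecewise deterministic processes [5].

**Lemma 4.** *$V(n,S)=\sup_w I(w)$. An optimal policy almost surely uses an optimal stage control at each level that it reaches.*

*Proof.* Conditioning on the duration of the first stage gives $J\le I(w)$, where $w$ is the first stage control. Conversely, by (13) there is a countable grid of reserves such that rounding down to the grid lowers $W$ by at most $\varepsilon$. Following $w$ by an $\varepsilon$-optimal policy for the rounded reserves gives $J\ge I(w)-2\varepsilon$. For an optimal policy, equality holds in $J\le I(w)\le V$. Thus $w$ and almost every continuation are optimal, and we proceed by induction. □

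## 5 Existence of an optimal policy and Hotelling's rule

**Theorem 1 (existence).** *Problem (P) has an optimal policy from every state.*

For a stage control, define
$$P=\frac a{R_1},\qquad y=\frac{\ell}{1-\ell},\qquad \Delta(t)=W(S(t))-V(n,S(t)).$$
Here $P$ is the shadow price of the resource and $\Delta$ is the value of an invention. Since $S(\cdot)$ is absolutely continuous with $\dot S<0$ a.e., it pulls null sets back to null sets. The monotone functions $W$ and $V(n,\cdot)$ are therefore differentiable at $S(t)$ for a.e. $t$. Put $P^+(t)=W'(S(t))\ge0$.

**Theorem 2 (optimality conditions).** *Let $w$ be an optimal stage control from $(n,S)$.*

(i) *After modification on a null set, $P$ is locally absolutely continuous and*
$$\dot P=\rho P+h\,(P-P^+). \tag{15}$$
*If $S<\Sigma_n$ and $V(n,\cdot)$ is differentiable at $S$, then $P(0)=V_S(n,S)$.*

(ii) *For a.e. $t$ we have $P=V_S(n,S(t))$ and*
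$$\alpha[y-\ln(1+y)]=\rho V(n,S(t))-\kappa\ln A_n+a\ln P+c_0, \tag{16}$$
$$h=c_1\lambda_nP^{-\beta}y(1+y)^{-\eta}, \tag{17}$$
$$\lambda_n\Delta\le c_2P^\beta(1+y)^\eta,\quad\text{with equality if }y>0. \tag{18}$$
*The constants $c_0,c_1,c_2>0$ depend only on $\alpha$ and $\eta$.*

(iii) *From some finite time on, $\ell=h=0$, $P=\mathrm{const}\cdot e^{\rho t}$ and $Y=\mathrm{const}\cdot e^{-a\rho t}$. Moreover, $S(t)\to0$.*

We first solve the stage problem, then prove Theorem 2, and finally join the stages together.

**Lemma 5.** *The stage problem has a solution from every state.*

*Proof.* We use Komlós's theorem [12]: an $L^1$-bounded sequence of vector functions on a finite measure space has a subsequence whose arithmetic means converge a.e. Constants in this proof may depend on the state.

Let $w_i$ be a maximizing sequence. The intensities $h_i$ are bounded in $L^p(0,\infty)$. After passing to a subsequence, we may assume the following:

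- $h_i\to h$ weakly in $L^p$, so that $F_i\to F=\exp(-\int_0^{\cdot} h)$ locally uniformly;
- the monotone functions $S_i$ converge pointwise to some $S^\circ\ge0$;
- the arithmetic means of $(w_i,h_i)$ converge a.e. to $(w,h)$, where $w=(\ell,R_1,R_2)$.

Fatou's lemma gives $\int_0^t(R_1+R_2)\le S-S^\circ(t)$, and concavity gives $h\le\lambda_n\ell^\eta R_2^\beta$. Reduce $R_2$ until the latter is an equality.

Set $W(0)=W(0+)$. Truncating $W$ from below, using weak convergence and then removing the truncation, we obtain
$$\limsup_i\int_0^\infty e^{-\rho t}F_ih_iW(S_i)\,dt\le\int_0^\infty e^{-\rho t}FhW(S^\circ)\,dt\le\int_0^\infty e^{-\rho t}FhW(S(t))\,dt.$$

Since $u(w_i)\le C+R_{1i}$, the utility term of (14) beyond a time $t_1$ is at most $Ce^{-\rho t_1}$. Since $I(w_i)$ is bounded below, $u(w_i)$ is bounded in $L^1[0,t_1]$, so $F_i$ may be replaced by $F$ on $[0,t_1]$. Along the arithmetic means, $u^+$ is bounded in $L^2[0,t_1]$ and hence uniformly integrable. Concavity of $u$ and Fatou's lemma now give
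$$\liminf_i\int_0^{t_1}e^{-\rho t}Fu(w_i)\,dt\le\int_0^{t_1}e^{-\rho t}Fu(w)\,dt .$$
Letting $t_1\to\infty$ yields $I(w)\ge V(n,S)$. In particular, $R_1>0$ and $\ell<1$ a.e., so $w$ is a stage control. □

*Proof of Theorem 2.* (i) Let $\psi=\chi R_1$, where $\chi$ is bounded and has bounded support. Replace $R_1$ by $R_1+\varepsilon\psi$ and $S$ by $S+\varepsilon\int_0^\infty\psi$. This is admissible for small $\varepsilon$ of either sign, provided that $\int\psi=0$ or $S<\Sigma_n$. It leaves $h$ unchanged and adds $\varepsilon\int_t^\infty\psi$ to $S(t)$. By dominated convergence and Fubini's theorem, the derivative of $I$ at $\varepsilon=0$ is $\int\psi\Phi$, where
$$\Phi(t)=e^{-\rho t}F(t)P(t)+\int_0^te^{-\rho t'}FhP^+\,dt'.$$
The derivative vanishes whenever $\int\psi=0$, so $\Phi$ is a.e. constant. This gives (15), and the constant equals $P(0)$. Taking $\int\psi=1$, we get $V(n,S+\varepsilon)\ge V(n,S)+\varepsilon P(0)+o(\varepsilon)$ for both signs of $\varepsilon$. This proves the last assertion.

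(ii) Since $F>0$, every tail of $w$ is optimal. Thus
$$V(n,S)=\int_0^te^{-\rho t'}F\,[u+hW]\,dt'+e^{-\rho t}F(t)V(n,S(t)).$$
Differentiation gives, for a.e. $t$,
$$\rho V=u+h\Delta-V_S\,(R_1+R_2). \tag{19}$$
Using any other control value for a short time from $(n,S(t))$, and continuing optimally, gives (19) with "$\ge$". Hence $w(t)$ maximizes the right-hand side of (19). This forces $V_S>0$ and $R_1=a/V_S$.

The maximum of $h\Delta-PR_2$ over $R_2$ equals $m\ell$, where
$$m=\eta\beta^{\beta/\eta}(\lambda_n\Delta^+)^{1/\eta}P^{-\beta/\eta},$$
and at the maximizer $h\Delta=m\ell/\eta$. The maximum of $\alpha\ln(1-\ell)+m\ell$ is attained at $1+y=\max\{1,m/\alpha\}$ and equals $\alpha[y-\ln(1+y)]$. This gives (16) and (18). If $y>0$, then $h\Delta=\alpha y/\eta$, which gives (17). If $y=0$, then (17) is trivial.

(iii) The left-hand side of (16) is nonnegative and $W$ is bounded above. Hence $\Delta\le C_n(1+\ln^+P)$, where $C_n$ may depend on $n$. By (18), $y>0$ is possible only while $P$ is below some constant. But $P$ is unbounded, because $a/P$ is integrable. Once $P$ exceeds that constant, we have $h=0$ and $\dot P=\rho P$ forever. Then (16) gives $V(n,S(t))\to-\infty$, so $S(t)\to0$. □

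*Proof of Theorem 1.* For each $n$, fix an optimal stage control from $(n,\Sigma_n)$. By Theorem 2(iii), its reserves pass through every $S\in(0,\Sigma_n]$. From $(n,S)$, use the corresponding tail, which is optimal. For the resulting policy, iteration of Lemma 4 gives
$$V(n_0,S_0)=\mathbb E\int_0^{\tau_M}e^{-\rho t}\ln Y\,dt+\mathbb E\big[e^{-\rho\tau_M}V(M,S(\tau_M));\ \tau_M<\infty\big].$$
By Lemma 1 and (8), $V(M,\cdot)\le C(1+\ln M)$. The last term is therefore at most
$$C\,\mathbb E\int_{\tau_M}^\infty e^{-\rho t}(1+\ln n(t))\,dt,$$
which tends to zero by (11). Hence $J\ge V(n_0,S_0)$. □

Along an optimal policy, the prices of the successive stages form a right-continuous process $P(t)$. The duration of a stage has a density on $(0,\infty)$. By Theorem 2(i), the price therefore jumps almost surely from $P$ to $P^+$ at an invention. Equation (15) now shows that
$$P(t)-\rho\int_0^tP\,dt'\quad\text{and}\quad e^{-\rho t}P(t)\quad\text{are local martingales}. \tag{20}$$
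This is the stochastic Hotelling rule of [6, 7] in our setting. Being nonnegative, $e^{-\rho t}P(t)$ is also a supermartingale.

Randomness alone does not change the conclusion of [2].

**Proposition 1.** *Under immediate access, every optimal policy leads to collapse with probability one.*

*Proof.* By (13) and Theorem 2(ii), $R_1\ge cS(t)$, so $S(t)\le S_0e^{-ct}$. Since $\int_k^{k+1}R_2^\beta\le S(k)^\beta$, the integral $\int_0^\infty R_2^\beta$ is bounded by a nonrandom constant. The first two inequalities in (12) give $\mathbb E\ln n(\infty)<\infty$. □

## 6 Analysis of the price dynamics

From now on $s_n>0$. Put
$$E_n=\sum_{k\ge n}\frac{T_k^{(2-\eta)/(1-\eta)}}{\ln(2+1/T_k)},$$
and note that the exponent equals $p+1$.

**Theorem 3 (criterion for collapse).** *Let (H1) and (H2) hold, and consider any optimal policy.*

(a) *If $E_1=\infty$, collapse has probability one from every initial state.*

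(b) *If $E_1<\infty$, there is an $n_*$ such that, for $n_0\ge n_*$ and $s_{n_0}\le S_0\le\Sigma_{n_0}$,*
$$\mathbb P(\text{collapse})\le CE_{n_0}.$$
*If in addition $S_0\le n_0s_{n_0}$, then $\mathbb P(\text{collapse})\asymp E_{n_0}$.*

**Theorem 4 (growth).** *Let (H1) and (H2) hold, and let $E_1<\infty$. For every initial state and optimal policy, almost surely on the event of no collapse,*
$$\tau_n\asymp T_1+\dots+T_n\ \text{ for large } n,\qquad \limsup_{t\to\infty}\frac1t\int_0^t\Big|\ln\frac{Y(t')}{\bar Y_{n(t')}}\Big|\,dt'\le C.$$
*Moreover, for a.e. sufficiently large $t$, with $n=n(t)$,*
$$Y(t)\ge c\,\bar Y_n\,(nT_n)^{-a}(\ln n)^{-2}.$$

The proofs rest on four lemmas. The first two describe the price within a stage, and the other two describe the passage from level $N$ to level $2N$. Let $\pi=\bar R_nP$ be the normalized price. By (6), $P^\beta/\lambda_n=T_n\pi^\beta$.

**Lemma 6.** *Along an optimal stage control, $R_1\ge c\,(S(t)+\bar R_n)$ for a.e. $t$ at which the state is regular.*

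*Proof.* Write $S=S(t)$. By (13), $P\le C/S$, which suffices if $S\ge\delta\bar R_n$. Suppose then that $\delta s_n\le S<\delta\bar R_n$, so that $S+s_n\le2\bar R_n$.

Use the cautious control at levels $n$ and $n+1$. This takes a time $\tau$ with $\mathbb E\tau\le CT_n$, and it leads to level $n+2$ with reserves of at least $S+s_n$. Put $V_2=V(n+2,S+s_n)$. By Lemma 1, $\rho V_2\le\ln\bar Y_n+C$. Hence, by (10),
$$V(n,S)\ge V_2-\mathbb E\int_0^\tau e^{-\rho t}(\rho V_2-\ln Y)\,dt\ge V_2-CT_n.$$
By (13), $V_2\ge W(S)-C/n$, and by (9), $1/n\le CT_n$. Therefore $\Delta\le CT_n$.

If $y>0$, equality in (18) gives $c_2T_n\pi^\beta\le\Delta$, so $\pi\le C$. If $y=0$, then (16) and Lemma 2 give $a\ln\pi=\ln\bar Y_n-\rho V-c_0\le C$. In both cases $R_1\ge c\bar R_n$. □

By continuity of $P$ and Theorem 2(i), there is consequently a constant $C_1$ such that:

- $\pi\le C_1$ at a.e. time at which the state is regular;
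- $\pi\le C_1$ at the start of any stage with $S\ge4\delta s_n$, and in particular after every invention;
- $\bar R_nP^+\le C_1$ a.e.

**Lemma 7.** *There are constants $B\ge2C_1$ and $t_0$, and thresholds $\omega_n\ge B$ with*
$$\omega_n\asymp1+T_n^{-p}\ln(2+1/T_n), \tag{21}$$
*such that the following holds in every optimally controlled stage that starts with $\pi<B$.*

(a) *Once $\pi$ reaches $B$, it increases until the stage ends, and meanwhile $y\le C\ln\pi$.*

(b) *The time spent with $B\le\pi<\omega_n$ is at most $\min\{t_0,\,CT_ne^{\beta\xi_n}\}$. During this time $\pi\le Ce^{\xi_n}$.*

(c) *Given that $\pi$ reaches $\omega_n$, the stage never ends with probability at least $c$.*

*Proof.* Let $\Lambda(z)=T_n^{-1}(\ln z/z)^\beta$. For $z\ge e^2$,
$$\frac{d\ln\Lambda}{d\ln z}\le-\frac\beta2. \tag{22}$$
Suppose that $\pi\ge\max\{2C_1,e^2\}$. Then $P^+\le P/2$, and (15) gives
$$\rho+h/2\le\frac{d}{dt}\ln\pi\le\rho+h. \tag{23}$$
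The state is not regular, so $S<\bar R_n$ and $\rho V\le\ln\bar Y_n+C$. By (16), $y\le C\ln\pi$. This proves (a), and (17) gives $h\le C\Lambda(\pi)$.

For a lower bound on $h$, note that $\rho W\ge\ln\bar Y_n-C$ by Lemma 2. By (18) and Young's inequality,
$$\Delta\le c_2(T_n^p\pi)^\beta(1+y)^\eta\le c_2(T_n^p\pi+1+y).$$
Substituting $V=W-\Delta$ in (16), we obtain
$$2\varepsilon_0\ln\pi\le1+y+T_n^p\pi$$
for some constant $\varepsilon_0>0$. Choose $B\ge\max\{2C_1,e^2\}$ with $\varepsilon_0\ln B\ge2$, and set
$$\omega_n=\min\{z\ge B:\ T_n^pz\ge\varepsilon_0\ln z\}=\min\{z\ge B:\ \Lambda(z)\le\varepsilon_0^{-\beta}\}.$$
This threshold satisfies (21). For $B\le\pi<\omega_n$ we have $1+y\ge\varepsilon_0\ln\pi\ge2$, so (17) gives $h\ge c\Lambda(\pi)$.

By (22) and (23), the time that $\pi$ needs to rise from $B$ to $x\in(B,\omega_n]$ is at most
$$C\int_B^x\frac{dz}{z\Lambda(z)}\le\frac{C}{\Lambda(x)}\le C\min\{\varepsilon_0^\beta,\ T_nx^\beta\}.$$
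This defines $t_0$. The integral of $h$ over the stage is at most $\xi_n$. Hence (23) gives $\ln x\le\ln B+\rho t_0+\xi_n$ for every such $x$ that is actually reached. This proves (b).

After $\pi$ reaches $\omega_n$, the remaining integral of $h$ is at most
$$C\int_{\omega_n}^\infty\frac{\Lambda(z)}{\rho z}\,dz\le C\Lambda(\omega_n)\le C.$$
Since $\xi_n$ is exponential, (c) follows. □

We call a time *normal* if $\pi<B$. We speak of a *shortage* while $B\le\pi<\omega_n$, and of a *crisis* at the moment when $\pi$ reaches $\omega_n$. By Theorem 2(iii), an endless stage that starts with $\pi<B$ contains a crisis. At a.e. normal time,
$$R_1\ge c\,(S+\bar R_n)\qquad\text{and}\qquad y\le C. \tag{24}$$
The first bound is Lemma 6 at regular states, and follows from $S<\bar R_n$ and $\pi<B$ at the others. The second follows from the first, (16) and $\rho V\le U+C$.

The *block* $N$ consists of the levels $N,\dots,2N-1$. In the next two lemmas, an optimal policy starts at time zero from $(N,S)$ with $S\ge4\delta s_N$. Let $\sigma$ be the earlier of the first crisis and the arrival at level $2N$, and let $\mathcal C$ be the event that a crisis comes first. Put
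$$D=\Sigma_{2N}-\Sigma_N\asymp Ns_N,\qquad G_N=\Big\{\sum_{n=N}^{2N-1}\xi_n\ge N/2\Big\}.$$
Chebyshev's inequality gives $\mathbb P(G_N^c)\le4/N$.

**Lemma 8.** (a) *$\sigma\le CT_N\sum_{n=N}^{2N-1}e^{\beta\xi_n}$, and hence $\mathbb E\sigma\le CNT_N$.*

(b) *Suppose that $G_N$ occurs and that level $2N$ is reached at time $d$ with reserves $S'$. Then*
$$d\ge c\,(N/\lambda_N)^{1/\eta}(S+Ns_N)^{-\beta/\eta}. \tag{25}$$
*If $N$ is large, then also, for a constant $C_2$,*
$$\frac{S'}{2Ns_{2N}}\le\frac12\cdot\frac{S}{Ns_N}+C_2. \tag{26}$$

*Proof.* (a) The function $Z(t)=S(t)+\Sigma_{2N}-\Sigma_{n(t)}$ is continuous and satisfies $\dot Z\le-R_1$ and $Z(0)\le\Sigma_{2N}$. While $Z\ge2D$ we have $S(t)\ge Z/2$. By (24), the normal time in this period is at most $C\ln(\Sigma_{2N}/D)$, which is at most $CNT_N$ by (9) and (H2). The normal time afterwards is at most $CD/\bar R_N\le CNT_N$. Adding the shortages by Lemma 7(b) gives the bound on $\sigma$. Finally, $\mathbb Ee^{\beta\xi_n}=1/\eta$.

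(b) Hölder's inequality gives
$$N/2\le\int_0^dh\le C\lambda_Nd^\eta(S+D)^\beta,$$
which is (25). By (H2), its right-hand side tends to infinity with $N$, uniformly in $S\le\Sigma_N$. Let $s^*$ be the largest deposit in the block. Lemma 6 gives $\dot S\le-c(S(t)-s^*)$ between inventions, so $S'\le e^{-cd}S+s^*+D$. This implies (26). □

Put $x_*=2C_2+1$ and $r_N=NT_N/\omega_N$.

**Lemma 9.** (a) *For every $z>0$,*
$$\mathbb P\big(\pi(t)\ge z\text{ for some }t\le\sigma\big)\le CNT_N/z.$$
*In particular, $\mathbb P(\mathcal C)\le Cr_N$.*

(b) *If $N$ is large and $S\le x_*Ns_N$, then $\mathbb P(\mathcal C)\ge c\min\{1,r_N\}$.*

*Proof.* (a) By (9) we may assume that $z>B$. For $k=0,1,\dots$, let $\nu_k$ be the first time in $[k,\sigma]$ at which $\pi\le B$, with $\nu_k=\infty$ if there is none.

Suppose that $\pi(t)\ge z$ for some $t\le\sigma$. By Lemma 7, $\pi(t')\le B$ for some $t'\in[t-t_0,t]$. For $k=\lfloor t'\rfloor$ we then have $\nu_k\le t\le\nu_k+t_0+1$.

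Apply the maximal inequality to the supermartingale $e^{-\rho t}P(t)$, started at $\nu_k$ and stopped at $\sigma$. Since $\bar R_n\asymp\bar R_N$ in the block, the conditional probability that $\pi$ reaches $z$ within time $t_0+1$ is at most $C/z$. Summation over $k$ gives the bound
$$\frac Cz\sum_{k\ge0}\mathbb P(\sigma\ge k)\le\frac Cz(1+\mathbb E\sigma)\le\frac{CNT_N}z.$$
A crisis requires $\pi\ge c\omega_N$ by (21), which gives the second assertion.

(b) Up to time $\sigma$ we have $\bar R_NP\le C\omega_N$, and off $\mathcal C$ we have $\bar R_NP(\sigma)\le C$. Optional stopping in (20) therefore yields
$$C\omega_N\,\mathbb P(\mathcal C)+C\ge\bar R_N\,\mathbb EP(\sigma)\ge\rho\bar R_N\,\mathbb E\int_0^\sigma P\,dt. \tag{27}$$
On $G_N\setminus\mathcal C$ we have $\int_0^\sigma R_1\le CNs_N$, and (25) gives $\sigma\ge cNT_N$. On this event the Cauchy–Schwarz inequality gives
$$\int_0^\sigma P\,dt\ge\frac{a\sigma^2}{\int_0^\sigma R_1\,dt}\ge\frac{cNT_N}{\bar R_N}.$$
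If $\mathbb P(\mathcal C)\ge1/2$, there is nothing to prove. Otherwise $\mathbb P(G_N\setminus\mathcal C)\ge1/4$ for large $N$, and the right-hand side of (27) is at least $cNT_N$. Since $NT_N\to\infty$, it follows that $\mathbb P(\mathcal C)\ge cr_N$. □

*Proof of Theorem 3.* Let $N_j=2^jn_0$. If $T_n\to0$, then (8) and (21) give $\sum_jr_{N_j}\asymp E_{n_0}$ for large $n_0$. If $T_n\not\to0$, then $r_{N_j}\ge1$ for infinitely many $j$. In either case, $E_1=\infty$ implies $\sum_j\min\{1,r_{N_j}\}=\infty$ for every $n_0$.

Lemmas 8 and 9 apply, conditionally on the past, to each block $N_j$ with $j\ge1$ that is reached. They also apply to $j=0$ if $S_0\ge s_{n_0}$. Let $\mathcal A_j$ be the event that level $N_j$ is reached with reserves at most $x_*N_js_{N_j}$. Collapses in different blocks are disjoint events, so Lemmas 7(c) and 9(b) give
$$\mathbb P(\text{collapse})\ge c\sum_j\min\{1,r_{N_j}\}\,\mathbb P(\mathcal A_j). \tag{28}$$
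The sum runs over the blocks to which Lemma 9(b) applies.

(a) By the Borel–Cantelli lemma, $G_{N_j}$ occurs for all large $j$. On the event of no collapse, (26) then shows that $\mathcal A_j$ occurs for all large $j$. Thus $\liminf_j\mathbb P(\mathcal A_j)\ge\mathbb P(\text{no collapse})$. The sum in (28) is finite, so this probability is zero.

(b) Collapse in a block requires a crisis in it. Lemma 9(a) therefore gives
$$\mathbb P(\text{collapse})\le C\sum_jr_{N_j}\le CE_{n_0}.$$
Choose $n_*$ so large that, for $n_0\ge n_*$, Lemmas 8 and 9 apply in full to all blocks, $r_{N_j}\le1$ for all $j$, $CE_{n_0}\le1/4$, and $\sum_j4/N_j\le1/4$. Suppose that $S_0\le n_0s_{n_0}$. If there is no collapse and all $G_{N_j}$ occur, then all $\mathcal A_j$ occur, by (26). Hence $\mathbb P(\mathcal A_j)\ge1/2$, and (28) gives the lower bound. □

*Proof of Theorem 4.* We use Lemma 9(a), (26), the Borel–Cantelli lemma and the strong law of large numbers. Almost surely on the event of no collapse, every sufficiently late block $N=N_j$ has the following properties:

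- it contains no crisis, and $\pi\le NT_N(\ln N)^2$ throughout;
- $G_N$ and $\mathcal A_j$ occur;
- $\sum_{n=N}^{2N-1}(1+\xi_n)e^{\beta\xi_n}\le CN$.

By Lemma 8, the duration of such a block is of order $NT_N\asymp\sum_{n=N}^{2N-1}T_n$. These durations tend to infinity, and consecutive ones are comparable. This proves the estimate for $\tau_n$.

We have $Y/\bar Y_n=(a/\pi)^a(1+y)^{-\alpha}$. The positive part of $\ln(Y/\bar Y_n)$ is at most $R_1/\bar R_n$, whose integral over the block is at most $CNs_N/\bar R_N=CNT_N$. The negative part is bounded at normal times, by (24). In the shortage of level $n$ it is at most $C(1+\xi_n)$, for a time of at most $CT_ne^{\beta\xi_n}$, by Lemma 7. Thus the integral of $|\ln(Y/\bar Y_n)|$ over the block is at most $CNT_N$, and the second estimate follows.

Finally, $\pi\le CnT_n(\ln n)^2$, and so $1+y\le C\ln n$ by (8), (24) and Lemma 7(a). Since $2a+\alpha\le2$, the pointwise bound follows. □

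We now return to the knowledge equation of [2].

**Corollary 1.** *Consider the technology (5) with deposits $s_n=\bar s\,A_n^{-\mu}/n$, where $\bar s>0$ and*
$$\zeta:=1-\theta+(1-\eta)\mu>0.$$
*The total stock is finite exactly when $\mu>0$. The series $E_1$ converges if and only if*
$$b\,\zeta\,(2-\eta)<\eta. \tag{29}$$
*In that case, under any optimal policy and almost surely on the event of no collapse, for a.e. large $t$,*
$$A_{n(t)}\asymp t^{\eta/\zeta},\qquad \widehat Y(t)\asymp t^\gamma,\qquad Y(t)\ge \frac{c\,t^{\gamma-(1-\alpha)}}{(\ln t)^{2}},$$
*where*
$$\gamma=\frac{\kappa\eta-(1-\alpha)(1-\theta+\mu)}{\zeta}.$$

*Proof.* Assumption (H1) is immediate. Since $\lambda_n\asymp nA_n^{\theta-1}$, (H2) follows from $\theta<1$ and $\zeta>0$. By (6),
$$T_n\asymp n^{b\zeta/\eta-1},\qquad \bar R_n\asymp A_n^{-(1-\theta+\mu)/\eta}.$$
The series converges exactly when $(1-b\zeta/\eta)(p+1)>1$, which is (29). At equality its terms are of order $1/(n\ln n)$. Since $T_1+\dots+T_n\asymp nT_n\asymp A_n^{\zeta/\eta}$, the rest follows from Theorem 4. □

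For example, take $b=\kappa=\mu=1$, $\theta=1/2$ and $\alpha=\eta=0.9$. The deposits $\bar s/n^2$ have a finite sum, (29) holds, and $\gamma=1.25$. On the surviving paths, optimal output eventually exceeds $c\,t^{1.15}/(\ln t)^2$. In contrast, $b=1$, $\theta=0$ and $\mu=-1$ give infinitely many deposits of equal size, and collapse is certain.

**Corollary 2.** *Fix the technology (5) and any $\rho>0$. The following are equivalent.*

(i) *For some summable sequence $s_n>0$ satisfying (H1), and some initial state, optimal growth is sustained with positive probability.*

(ii) *$\kappa\eta>(1-\alpha)(1-\theta)$ and $b(1-\theta)(2-\eta)<\eta$.*

*Under (ii), the exponent $\gamma$ can be made arbitrarily close to*
$$\gamma_*=\frac{\kappa\eta}{1-\theta}-(1-\alpha).$$
*On a finite total stock, every policy satisfies $\widehat Y(t)=O(t^{\gamma_*})$ almost surely.*

*Proof.* Under (ii), apply Corollary 1 and Theorem 3(b) with a small $\mu>0$.

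Conversely, summability and (H1) imply (H2) and $ns_n\to0$. Hence
$$T_n\ge c\,n^{b(1-\theta)/\eta-1},\qquad \bar Y_n=o\big(A_n^{\kappa-a(1-\theta)/\eta}\big).$$
If the second inequality in (ii) fails, then $E_1=\infty$ and collapse is certain. If the first fails, then $\bar Y_n\to0$, and $\widehat Y(t)\to0$ by Theorems 2(iii), 3 and 4.

Finally, for any policy, Hölder's inequality gives
$$\sum_{n_0\le k<n(t)}\xi_k/\lambda_k\le t^\eta\,\Sigma_\infty^\beta.$$
By the strong law of large numbers, $A_{n(t)}^{1-\theta}=O(t^\eta)$. Jensen's inequality gives $\widehat Y(t)\le A_{n(t)}^\kappa(\Sigma_\infty/t)^{a}=O(t^{\gamma_*})$. □

## 7 Summary

Under (H1) and (H2), the optimal economy follows one of three scenarios.

(i) *The whole stock is accessible from the start.* Research stops and output decays with probability one, as in [2].

(ii) *Inventions open new deposits, but the series $E_1$ diverges.* Collapse is again certain, even if the total stock is infinite. The planner accepts this outcome although, given reserves of the order of one deposit, the cautious policy would avoid it.

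(iii) *The series converges.* An advanced economy that holds at least one deposit completes the entire sequence of transitions with probability close to one. Its output then follows $\bar Y_n$ in the sense of Theorem 4, and it can grow without bound on a finite stock.

The first inequality in Corollary 2(ii) is a feasibility condition, analogous to Solow's condition on the shares of capital and the resource [14]. The second says that inventions come in small enough steps. Neither involves the discount rate, which affects only the constants and the level $n_*$.

Gradual access does not raise discounted welfare, since it only restricts the planner. It changes the long run because the present cannot consume deposits that only future knowledge will open, and because each generation must do research to obtain its own supply. Hotelling's rule still holds, but it operates through rare shortages, and these carry the risk of collapse.

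The proofs use logarithmic utility, Cobb–Douglas technologies and deposits of known size. We have not determined how the criterion changes without these assumptions, or under strong scale effects.
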